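# On the Lossless Reduction of Leader–Follower Stochastic Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader–follower general-sum stochastic game (LF-GSSG), one player announces a policy and the other replies optimally, breaking ties in the first player's favour. Dibangoye, Le Marre, Sankur and Schwarzentruber (2025) reduce these games losslessly to a Markov decision process (MDP) whose states are filtered sets of occupancy states. This paper gives a short, self-contained proof of their theorem. Once payoff pairs are ordered lexicographically, the best pair that the follower can still reach is changed neither by a transition nor by the filter. This single invariant covers both settings of the original: history-dependent leaders with filtering at the last stage, and Markov leaders with filtering at every stage. A four-state example shows that the statement is false if history-dependent leaders are combined with filtering at every stage. Our proof supplies a modified filter under which this case is lossless too.

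## 1 Introduction

LF-GSSGs describe sequential interactions in which one player, the leader, can bind herself to a policy before the follower chooses his. In a strong Stackelberg equilibrium (SSE), she makes the commitment that serves her best, expecting an optimal reply with ties settled in her favour. A defender who publishes a patrol schedule is the standard example.

Dynamic programming on game states solves MDPs (Puterman 1994) but does not solve these games, because a leader may profit from remembering how a state was reached (Vorobeychik and Singh 2012). In the game of Figure 1, every play arrives at state $z$. Yet the leader earns a positive payoff only if her behaviour there depends on the route.

| Follower's action in $s_0$ | Route | Reward in $s_0$ (follower, leader) |
|:-:|:-:|:-:|
| 1 | $s_0\to x\to z$ | $(2,0)$ |
| 2 | $s_0\to x\to z$ | $(1,2)$ |
| 3 | $s_0\to y\to z$ | $(0,1)$ |

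*Figure 1: The route game, with horizon $3$ and discount $1/2$. The follower's action matters only in $s_0$, and the leader's only in the absorbing state $z$. There she may pass, or impose a fine with reward $(-12,0)$. All other rewards are zero.*

Earlier work computes optimal commitments by linear programming in normal form (Conitzer and Sandholm 2006), or by propagating sets of payoff pairs through perfect-information games (Letchford and Conitzer 2010; Aradhye, Bošanský, and Hlaváček 2021). Gerstgrasser et al. (2026) preserve the value of every commitment by embedding a follower-response procedure in a partially observable MDP. In cooperative planning, distributions over joint histories, called *occupancy states*, turn a decentralised problem into a deterministic MDP (Oliehoek 2013; Dibangoye et al. 2016). Dibangoye et al. (2025) carry this last idea to LF-GSSGs. Their *credible MDP* has sets of occupancy states as its states and prunes them with a Pareto filter. Their central result, Theorem 3.1, says that this reduction is lossless.

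**Contributions.** We prove that theorem from one conserved quantity. This replaces both the original terminal-filter lemma and the separate reachability induction, and it uses no outside result. We also show that the Markov hypothesis on repeated filtering cannot simply be dropped, and we obtain two further filters from the same proof.

The model and the theorem are due to Dibangoye et al. (2025), and our tools are known. Dynamic programming with ordered outcomes goes back to Mitten (1974) and Sobel (1975); see Gábor, Kalmár, and Szepesvári (1998) for vector rewards. Splitting a value over one player's private histories appears in Wiggers, Oliehoek, and Roijers (2016), Cunha et al. (2023), and Section 4 of Dibangoye et al. (2025). Our contribution is to combine these two ideas to prove losslessness.

## 2 Background

This section recalls the model and constructions of Dibangoye et al. (2025). Payoff pairs always list the **follower first**.

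**Definition 1.** An *LF-GSSG* $M$ consists of finite state and action sets $S,A_L,A_F$, transition probabilities $p(s'\mid s,a_L,a_F)$, a reward pair $r=(r_F,r_L)\colon S\times A_L\times A_F\times S\to\mathbb R^2$, an initial state $s_0$, and a discount $\gamma\in[0,1)$. As in the original theorem, a finite horizon $\ell\ge1$ is fixed.

**Histories and decision rules.** At stage $t$, player $i\in\{L,F\}$ knows the private history $h_i=(s_0,a_{i,0},\dots,a_{i,t-1},s_t)$. A *decision rule* $\delta_{i,t}$ maps these histories to distributions on $A_i$. Follower rules are deterministic, so there are finitely many. A rule is *Markov* if it depends only on $s_t$. A *policy* is a sequence $\pi_i=(\delta_{i,0},\dots,\delta_{i,\ell-1})$.

**Strong Stackelberg equilibrium.** Write $r_t\doteq r(s_t,a_{L,t},a_{F,t},s_{t+1})$ and

$$v(\pi_L,\pi_F)\doteq\mathbb E\Big[\sum_{t<\ell}\gamma^t r_t\Big]\in\mathbb R^2 .$$

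Among the follower policies maximising $v_F(\pi_L,\cdot)$, take one maximising $v_L(\pi_L,\cdot)$, and call the resulting pair $U(\pi_L)$. The *value* of $\pi_L$ is $U_L(\pi_L)$. An SSE is a pair $(\pi_L,\pi_F)$ such that $v(\pi_L,\pi_F)=U(\pi_L)$ and $\pi_L$ has the greatest value among the admissible leader policies.

**Occupancy states.** A stage-$t$ *occupancy state* $o$ is the law of $(h_L,h_F)$ under some choice of the first $t$ rules of both players. The initial one, $o_0$, is the point mass at $(s_0,s_0)$. Two further rules produce $o'=\tau(o,\delta_L,\delta_F)$, given by

$$o'(h_La_Ls',\,h_Fa_Fs')=o(h_L,h_F)\,\delta_L(a_L\mid h_L)\,\delta_F(a_F\mid h_F)\,p(s'\mid s,a_L,a_F),$$

where $s$ is the common last state of $h_L$ and $h_F$. The two histories together determine the play so far. Hence $o$ determines the *value-so-far* $\rho(o)\doteq\mathbb E_o[\sum_{u<t}\gamma^u r_u]$ and the *marginal belief* $b_o(s)\doteq\Pr(s_t=s\mid o)$.

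**Credible sets and filtering.** A *credible set* collects the occupancy states that the follower can bring about against given leader rules. Starting from $\{o_0\}$, these finite sets evolve by

$$T(c,\delta_L)\doteq\{\tau(o,\delta_L,\delta_F)\mid o\in c,\ \delta_F\text{ a follower rule}\}.$$

The *filter* $\mathbb F$ groups the elements of $c$ by marginal belief. In each group, it keeps one arbitrary representative of every value-so-far that is not Pareto-dominated within the group. A set at stage $\ell$ earns the reward

$$R(c)\doteq\max\big\{\rho_L(o)\mid o\in\operatorname{argmax}_{o'\in c}\rho_F(o')\big\}.$$

**Limitations of the existing argument.** Dibangoye et al. (2025) treat two settings. Their Appendix C considers any leader policy and filters only its terminal set, using a lemma proved by contradiction. Their Appendix D filters at every stage and assumes a Markov leader, the hypothesis under which they introduce the filter.

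The latter induction tracks reachable pairs of beliefs and values-so-far. This is delicate, because equal beliefs need not have equal sets of successor beliefs. Two equally likely histories ending in the same state let a deterministic follower divide his probability between two actions, whereas a single history does not.

The original theorem does not repeat the Markov hypothesis. If it is read as allowing both history-dependent leaders and filtering at every stage, it is false.

**Proposition 2.1** (Proof in Appendix A). *With a history-dependent leader, the route game has SSE value $1$. If $\mathbb F$ is applied after every transition, every leader policy receives terminal reward $0$.*

> *Is there one quantity, preserved by both transitions and filtering, that explains when the reduction is lossless?*

## 3 Credible Markov Decision Processes

We first express tie-breaking as a single maximum. We then define the credible MDP so that it includes both original settings, and state the theorem.

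### Lexicographic Payoffs

Order $\mathbb R^2$ lexicographically: $(f,l)\succeq(f',l')$ if $f>f'$, or if $f=f'$ and $l\ge l'$. This total order is preserved by addition and by multiplication by non-negative scalars. All maxima of pairs refer to it. By definition,

$$U(\pi_L)=\max_{\pi_F}v(\pi_L,\pi_F),\qquad R(c)=\Big(\max_{o\in c}\rho(o)\Big)_L. \tag{1}$$

A lexicographic maximum is never Pareto-dominated. This gives the only property of the filter that we use:

$$\mathbb F(c)\subseteq c,\ \text{ and }\ \mathbb F(c)\text{ contains a maximiser of }\rho\text{ from each group of }c. \tag{2}$$

### Formal Definition

**Definition 2.** Fix a stage $k\in\{0,\dots,\ell\}$ at which filtering begins. A stage-$t$ leader rule is *admissible* if $t<k$ or if it is Markov. The *credible MDP* $M'$ has the admissible rules as its actions. Its states are the sets generated by

$$\tilde c_0=\{o_0\},\qquad
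\tilde c_{t+1}=\begin{cases}T(\tilde c_t,\delta_{L,t})&\text{if }t+1<k,\\ \mathbb F\big(T(\tilde c_t,\delta_{L,t})\big)&\text{otherwise.}\end{cases}$$

Its only reward is $R(\tilde c_\ell)$.

For $k=\ell$, every history-dependent policy is admissible and the terminal set is filtered. For $k=0$, the leader is Markov and every transition is $\mathbb F\circ T$. These are the two settings of Dibangoye et al. (2025). For every $k$, the leader may randomise, the follower may use his whole history, and the same leader policies are admissible in $M$ and $M'$.

Since $M'$ is deterministic, its policies are sequences of admissible rules. As in the original, an SSE of $M'$ is an optimal policy, and its payoff pair is $\max_{o\in\tilde c_\ell}\rho(o)$.

### Lossless Reduction via a Conserved Quantity

**Definition 3** (Dibangoye et al. 2025). The reduction is *lossless* if it satisfies:

1. *Value preservation.* The value of each leader policy of $M$ is attained by some policy of $M'$.
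2. *Equilibrium correspondence.* Some surjection from the SSEs of $M$ to those of $M'$ preserves both players' payoffs.
3. *Information compatibility.* $M'$ grants no observation or choice that is unavailable in $M$.

**Theorem 3.1** (Proof in Appendix B). *For every LF-GSSG $M$, horizon $\ell$ and stage $k$, the credible MDP $M'$ is a lossless reduction of $M$. More precisely, every admissible leader policy $\pi_L$ satisfies*

$$\max_{o\in\tilde c_\ell}\rho(o)=U(\pi_L). \tag{3}$$

*Proof sketch.* Let $V(o)$ be the best final payoff pair that the follower can reach from $o$ against $\pi_L$. The maximum of $V$ over $\tilde c_t$ starts as the right side of (3) and ends as the left side. A transition preserves it because $T$ tries every follower rule. Filtering preserves it because, against Markov rules, $V-\rho$ is constant on each group. ∎

## 4 Further Results on Filtering

Only property (2) enters the proof, so the Pareto frontier need not be stored.

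**Corollary 4.1** (Proof in Appendix C). *Theorem 3.1 remains true if the filter keeps just one lexicographic maximiser of $\rho$ in each group.*

**Example 1.** Take one state, one leader action, $\gamma=1/2$, and two follower actions with rewards $(1,0)$ and $(0,1)$. The $2^t$ action sequences of length $t$ have distinct values-so-far with equal coordinate sums. The Pareto filter keeps all of them, while the filter of Corollary 4.1 keeps one.

The proof also identifies the right grouping for history-dependent leaders. Let $\beta_o$ be the law of the follower's posterior $o(\cdot\mid h_F)$ on leader histories, when $h_F$ is drawn from $o$.

**Corollary 4.2** (Proof in Appendix C). *Group occupancy states by $\beta_o$ instead of $b_o$. Then either filter may be applied at every stage, with all history-dependent leader policies admissible, and the reduction is lossless.*

## 5 Conclusion

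The credible MDP is lossless because the follower's best attainable payoff pair is conserved along every leader policy. A filter respects this quantity whenever it keeps a best element of each group and the members of a group share their best continuation. Marginal beliefs provide such groups for Markov leaders, and laws of posteriors provide them in general. The complexity, continuity and approximation results of Dibangoye et al. (2025) are neither used nor addressed here.

## Appendix A: Why Belief Filtering Needs a Markov Leader

The example uses history-dependent punishment, as in Vorobeychik and Singh (2012). It is not needed for the proof of Theorem 3.1.

*Proof of Proposition 2.1.* Under any leader policy, actions 1 and 2 induce the same law of the leader's history, and hence the same expected fine. The follower therefore always strictly prefers 1 to 2, so the leader's value is at most $1$.

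Suppose she fines exactly when the route passed through $x$. The discounted fine is $12\gamma^2=3$, so actions 1, 2 and 3 give the follower $-1$, $-2$ and $0$. He chooses 3, and she receives $1$.

Now filter after every transition. All three occupancy states survive stage 1. At stage 2, every marginal belief is the point mass at $z$, and $(1,2)$ Pareto-dominates $(0,1)$. Exactly the values $(2,0)$ and $(1,2)$ survive. The terminal values are thus $(2-f,0)$ and $(1-f,2)$, where $f$ is the common expected discounted fine. Hence $R=0$. ∎

## Appendix B: Lossless Reduction

Fix a leader policy $\pi_L=(\delta_{L,0},\dots,\delta_{L,\ell-1})$. A *completion* of a stage-$t$ occupancy state $o$ is a stage-$\ell$ occupancy state obtained from $o$ by applying $\delta_{L,t},\dots,\delta_{L,\ell-1}$ together with any follower rules. Define

$$V(o)\doteq\max\{\rho(o')\mid o'\text{ is a completion of }o\},\qquad V(c)\doteq\max_{o\in c}V(o).$$

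**Lemma B.1.** *If $\delta_{L,t},\dots,\delta_{L,\ell-1}$ are Markov, then for stage-$t$ occupancy states $o$, the difference $V(o)-\rho(o)$ depends only on $b_o$.*

*Proof.* A *plan* $\sigma$ specifies the follower's actions at stages $t,\dots,\ell-1$ as a function of the actions and states appended to his history after $s_t$. There are finitely many plans. Choosing his remaining rules is the same as choosing, independently, one plan $\sigma_{h_F}$ for each stage-$t$ history $h_F$.

Let $w(h_L,\sigma)$ be the expectation of $\sum_{u=t}^{\ell-1}\gamma^u r_u$ when play resumes in the last state of $h_L$, the leader continues $\pi_L$ from $h_L$, and the follower uses $\sigma$. For $t=\ell$, the only plan is empty and $w=0$. Conditioning on the stage-$t$ histories, the chosen completion has value

$$\rho(o)+\sum_{h_F}\sum_{h_L}o(h_L,h_F)\,w(h_L,\sigma_{h_F}).$$

The order respects addition, so we may maximise separately for each $h_F$:

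$$V(o)-\rho(o)=\sum_{h_F}\max_\sigma\sum_{h_L}o(h_L,h_F)\,w(h_L,\sigma). \tag{4}$$

This holds for every leader policy. If the remaining rules are Markov, then $w(h_L,\sigma)=w(s,\sigma)$ depends on $h_L$ only through its last state $s$. Whenever $o(h_L,h_F)>0$, this is also the last state of $h_F$. The term of (4) indexed by $h_F$ therefore equals $\Pr(h_F\mid o)\max_\sigma w(s,\sigma)$. Collecting terms by last state gives

$$V(o)-\rho(o)=\sum_s b_o(s)\max_\sigma w(s,\sigma).\qquad∎$$

*Proof of Theorem 3.1.* Let $\pi_L$ be admissible, and let $c$ be a finite non-empty set of stage-$t$ occupancy states.

*Transitions preserve $V$.* For $t<\ell$, the sets $c$ and $T(c,\delta_{L,t})$ have the same completions. Hence $V(T(c,\delta_{L,t}))=V(c)$.

*Filtering preserves $V$.* For $t\ge k$, Lemma B.1 shows that $V-\rho$ is constant on each group of $c$. A maximiser of $\rho$ in a group thus also maximises $V$ there. By (2), $V(\mathbb F(c))=V(c)$.

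It follows that $V(\tilde c_t)$ does not depend on $t$, and so

$$\max_{o\in\tilde c_\ell}\rho(o)=V(\tilde c_\ell)=V(\tilde c_0)=\max_{\pi_F}v(\pi_L,\pi_F)=U(\pi_L).$$

This is (3). The two models have the same leader policies, and by (1) and (3) each policy has the same value and payoff pair in both. This gives value preservation and shows that the optimal policies coincide.

The map $(\pi_L,\pi_F)\mapsto\pi_L$ therefore sends SSEs of $M$ to SSEs of $M'$ and preserves both payoffs. It is onto, since every $\pi_L$ has a reply attaining $U(\pi_L)$.

Finally, the actions of $M'$ are decision rules of $M$. Its state $\tilde c_t$ is computed from the leader's earlier rules, without any observation of the play. This gives information compatibility. ∎

## Appendix C: Further Results on Filtering

*Proof of Corollary 4.1.* This filter satisfies (2), and Appendix B uses no other property of $\mathbb F$. ∎

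*Proof of Corollary 4.2.* In (4), omit the histories $h_F$ of probability zero and factor $\Pr(h_F\mid o)$ out of each remaining term. Collecting terms with the same posterior $q$ gives

$$V(o)-\rho(o)=\sum_q\beta_o(q)\max_\sigma\sum_{h_L}q(h_L)\,w(h_L,\sigma).$$

Thus $V-\rho$ is constant on each new group, for every leader policy and at every stage. Both filters satisfy (2) for these groups. The proof of Theorem 3.1 now applies with this identity in place of Lemma B.1. ∎
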